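\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\E}{\mathbb E}
\newcommand{\rmax}{r_{\max}}
\newcommand{\QED}{\par\rightline{Q.E.D.}}

\begin{document}

\begin{center}
{\LARGE Sharp Convergence Rate of Greedy Learning\\[2mm] in the Full-Span Log-Linear Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The full-span log-linear (FSLL) model of Takabatake and Akaho is learned by a greedy search on a description-length cost.
Their convergence theorem concerns a fixed positive target and gives no rate.
We determine the worst-case rate of the same algorithm.
Let $\rho$ be the sum of the penalties of all parameters; for $n$ binary variables and $N$ samples, $\rho\approx2^{n-1}(\ln N+n\ln n)/N$.
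When $\rho\le1/32$, the limiting Kullback--Leibler divergence is $O(\sqrt\rho\ln(1/\rho))$ for every dataset, with or without empty cells.
For $n\ge18$, there are i.i.d.\ data on which this order is attained.
The constants are absolute, and for fixed $n$ the rate is $(\ln N)^{3/2}/\sqrt N$.
For each fixed true distribution, the error is nevertheless $O(1/N)$ in probability, and the basis functions of a positive true distribution are identified exactly.
We also prove an oracle inequality by which polynomially many samples in $n$ suffice for sparse Ising models and Bayesian networks with bounded parameters.

\section{Introduction}
This paper has two aims:
\begin{itemize}
\item To determine the worst-case convergence rate of the FSLL learning algorithm, without assuming that the target is positive,
\item To show that the algorithm learns the true distribution from random samples, and to find cases where it beats the worst-case rate.
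\end{itemize}

The FSLL model \citep{TA22} is a log-linear model of finite variables $X=(X_0,...,X_{n-1})$ that contains interactions of every order.
Its learning algorithm changes one parameter per iteration.
The cost is the Kullback--Leibler (KL) divergence $KL(p_d\|p_\theta)$ between the empirical distribution $p_d$ and the model distribution $p_\theta$, plus a minimum description length (MDL) penalty that depends on the sample size $N$.
Let $\theta^t(N)$ be the $t$-th iterate.
The main theorem of \citet[Theorem 3]{TA22} is formulated for a class of continuous losses.
For the KL divergence, which is the loss the algorithm uses and the one we study, it says that
\begin{equation}\label{eq:old}
\lim_{N\to\infty}\lim_{t\to\infty}KL(p_d\|p_{\theta^t(N)})=0\qquad\text{for a fixed positive }p_d.
\end{equation}

Equation \eqref{eq:old} has three limitations.
It gives no bound at any finite $N$.
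It needs positivity, which fails whenever some value of $X$ is unobserved.
Finally, its proof keeps the loss fixed while the penalty shrinks, although an empirical distribution changes with $N$.

The results we know for related algorithms do not remove these limitations.
Greedy induction of log-linear models was studied by \citet{DDL97}.
\citet{JJR11} and \citet{LFY14} proved error bounds and support recovery for forward--backward methods.
These methods refit all active parameters after each step, and the bounds assume restricted strong convexity.
\citet{DHM21} proved convergence of cyclic coordinate descent with an $L_0$ penalty under a similar assumption, and their statistical bounds concern a global minimizer.
No strong convexity constant is valid for all FSLL targets, because the Fisher information degenerates as probabilities approach zero.
More recently, \citet{TA26} proved almost sure convergence of greedy MDL learning for dependency networks.
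That result has no rate, and it assumes a positive true distribution and a lossless model among the candidates.

Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) replaces Eq.\eqref{eq:old} with an explicit bound that holds for all targets, together with a matching lower bound for the actual trajectory of the algorithm.
Theorems \ref{thm:fixed} and \ref{thm:oracle} give better bounds for fixed targets and for structured targets.

Section 2 recalls the model and the algorithm.
Section 3 states the convergence theorems, Section 4 discusses their meaning and scope, and Section 5 concludes.
All proofs are collected in the Appendix.

\section{Full-Span Log-Linear Model}
We first fix the notation.
We assume $n\ge2$, and $X_i$ takes values in $\{0,...,|X_i|-1\}$ with $|X_i|\ge2$.
The letter $X$ also stands for the set of joint values.
We write $\av gp$ for the expectation of $g$ under $p$, $\E$ for the expectation over the training data, $H(p)$ for the entropy, and $u$ for the uniform distribution.
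The squared Hellinger distance is $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.
The KL divergence between two $\pm1$-valued variables with means $a$ and $b$ is
$$kl(a\|b)=\frac{1+a}2\ln\frac{1+a}{1+b}+\frac{1-a}2\ln\frac{1-a}{1-b}.$$
Its second derivative in $a$ is $1/(1-a^2)$; hence
\begin{equation}\label{eq:taylor}
\frac{(a-b)^2}2\le kl(a\|b)\le\frac{(a-b)^2}{2(1-\max(a^2,b^2))}.
\end{equation}

\subsection{Model Distribution}
Let $Y=X\setminus\{0\}$, and let $|y|$ be the number of nonzero components of $y$.
The model is
$$p_\theta(x)\propto\exp\sum_{y\in Y}\theta_y\Phi_y(x),\qquad\Phi_y(x)=\prod_i\phi^i_{y_i}(x_i).$$
If $|X_i|$ is a power of two, the functions $\phi^i_j$ are the rows of the Walsh--Hadamard matrix.
Otherwise $\phi^i_0\equiv1$, and for $j>0$ the function $\phi^i_j$ equals $1$ at $j$ and $-1$ elsewhere.
The functions $\Phi_y$ $(y\in X)$ take values $\pm1$ and form a basis, with $\Phi_0\equiv1$ \citep[Section 2.1]{TA22}.

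Let $\kappa$ be the smallest constant such that every $v:X\to\mathbb R$ satisfies
\begin{equation}\label{eq:kappa}
|X|\sum_xv(x)^2\le\kappa\sum_{y\in X}\Big(\sum_xv(x)\Phi_y(x)\Big)^2.
\end{equation}
It depends only on $X$.
By Parseval's identity, $\kappa=1$ when every $|X_i|$ is a power of two.

\subsection{Learning Algorithm}
Let $S(\theta)=\{y:\theta_y\ne0\}$, $f(\theta)=KL(p_d\|p_\theta)$, and $r(S)=\sum_{y\in S}r_y$.
The cost is
$$cost(\theta)=f(\theta)+r(S(\theta)),\qquad
r_y=\frac1N\Big(\frac{\ln N}2+\sum_{i:y_i\ne0}\ln\big(n(|X_i|-1)\big)\Big).$$
Our bounds are expressed through
$$\rho=r(Y),\qquad\rmax=\max_{y\in Y}r_y.$$
Put $\bar\theta_y=\av{\Phi_y}{p_\theta}$ and $\bar d_y=\av{\Phi_y}{p_d}$.
The function $f$ is convex, and its first two derivatives in $\theta_y$ are $\bar\theta_y-\bar d_y$ and $1-\bar\theta_y^2$.
Each $y\in Y$ supplies the following candidates.
\begin{description}
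\item[Fitting:] Add $\tanh^{-1}\bar d_y-\tanh^{-1}\bar\theta_y$ to $\theta_y$.
This minimizes $f$ along the axis and lowers it by $\gamma_y=kl(\bar d_y\|\bar\theta_y)$.
The step is called {\it appending} if $\theta_y=0$ and {\it adjusting} otherwise.
\item[Removing:] Set $\theta_y$ to zero.
\end{description}
If $\bar d_y=\pm1$, the minimum along the axis lies at infinity.
Fitting then sets $\theta_y=\pm\infty$, which means that the factor $e^{\theta_y\Phi_y}$ becomes the indicator of $\Phi_y=\bar d_y$.
The decrease of $f$ is still $\gamma_y$.

The algorithm starts at $\theta^0=0$.
It moves to a candidate of lowest cost if that lowers the cost, and otherwise stays where it is.
Our results hold for every way of breaking ties.
Write $p^t=p_{\theta^t}$, $S_t=S(\theta^t)$, and $G_t=cost(\theta^t)-cost(\theta^{t+1})\ge0$.
The greedy rule implies that, at $\theta^t$,
\begin{equation}\label{eq:greedy}
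\gamma_y\le G_t\quad(y\in S_t),\qquad\gamma_y\le G_t+r_y\quad(y\notin S_t).
\end{equation}
Moreover, $\sum_tG_t\le f(0)\le\ln|X|$, so $G_t\to0$.
When a threshold $\epsilon>0$ is used, the algorithm returns the first $\theta^t$ with $G_t<\epsilon$.
As in Eq.\eqref{eq:old}, no threshold is used unless we say so.

\subsection{Limit Models}
If $p_d$ has zeros, $\theta^t$ may diverge; we therefore work with distributions.
We call $(S,\hat p)$ a {\it limit model} if $S_t=S$ and $p^t\to\hat p$ along some subsequence.
By compactness, every subsequence has a further subsequence of this kind.
Let $\mathcal E_S$ be the closure of $\{p_\theta:\theta\text{ finite},\ S(\theta)\subseteq S\}$.

\begin{lemma}\label{lem:limit}
Every limit model has the following properties.
\begin{itemize}
\item[(a)] $\hat p\in\mathcal E_S$ and $\lim_tcost(\theta^t)=KL(p_d\|\hat p)+r(S)$.
The quantity $kl(\bar d_y\|\av{\Phi_y}{\hat p})$ is zero for $y\in S$ and at most $r_y$ for $y\in Y\setminus S$.
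\item[(b)] $KL(p_d\|\hat p)=H(\hat p)-H(p_d)$, and $KL(p_d\|p)=KL(p_d\|\hat p)+KL(\hat p\|p)$ for all $p\in\mathcal E_S$.
\item[(c)] $\hat p$ is determined by $S$ and $(\bar d_y)_{y\in S}$.
\end{itemize}
\end{lemma}
Parts (b) and (c) are classical facts about information projections \citep{Csiszar75,DDL97}.

\section{Convergence to Target Distribution}
\subsection{Uniform Upper Bound}
Define
$$\Psi(s)=\sqrt{\frac s2}\,\ln\frac{17}{\sqrt s}.$$

\begin{theorem}\label{thm:upper}
(a) If $\kappa\rho\le2$, then every distribution $p_d$ on $X$ satisfies
$$\limsup_{t\to\infty}KL(p_d\|p^t)\le\Psi(\kappa\rho).$$
(b) Let $p_d$ be the empirical distribution of any $N$ samples, and use a threshold $\epsilon>0$ with $s=\kappa(\rho+|X|\epsilon)\le2$.
The algorithm stops at a time $t\le\epsilon^{-1}\ln|X|$, and
$$KL(p_d\|p^t)\le\Psi(s)+C_XN\sqrt\epsilon,$$
where $C_X$ depends only on $X$.
\end{theorem}

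The bound in (a) does not depend on $p_d$, so $p_d$ may have zeros and may vary with $N$.
For fixed $X$, it is $O((\ln N)^{3/2}/\sqrt N)$.
Part (b) with $\epsilon=N^{-3}$ gives the same order after at most $N^3\ln|X|$ iterations.

\subsection{Matching Lower Bound}
Since the infimum of the cost is at most $\rho$, one might expect an error of order $\rho$.
The next theorem shows that both the square root and the logarithm in $\Psi$ are necessary.

\begin{theorem}\label{thm:lower}
Let all variables be binary, $n\ge18$, and $\rho\le1/32$.
There is a distribution $p_*$, depending on $n$ and $N$, with the following property.
If the data are $N$ i.i.d.\ samples from $p_*$, then with probability at least $1-2N^{-1/4}(1+n^{-1/2})^n$, all $t\ge0$ satisfy
$$\min\{KL(p_d\|p^t),\,KL(p_*\|p^t)\}\ge\frac{\sqrt\rho}{2400}\ln\frac{2400}{\sqrt\rho},\qquad
h^2(p_*,p^t)\ge\frac{\sqrt\rho}{1200}.$$
This probability is always at least $1/4$, and it tends to one as $N\to\infty$, uniformly over the admissible $n$.
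\end{theorem}

Whenever we take an expectation involving $\hat p$, the limit model may be selected by any rule that depends on the data.

\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem \ref{thm:lower},
$$\max_{\text{\rm data of size }N}\ \limsup_{t\to\infty}KL(p_d\|p^t)=\Theta\Big(\sqrt\rho\ln\frac1\rho\Big),\qquad
\sup_{p_*}\E h^2(p_*,\hat p)=\Theta(\sqrt\rho).$$
The implied constants depend on neither $n$ nor $N$.
\end{corollary}

\subsection{Fixed Target}
The hard distribution in Theorem \ref{thm:lower} changes with $N$.
A fixed target is learned much faster.

\begin{theorem}\label{thm:fixed}
(a) For every distribution $p_d$ there is $N_0$ such that $\lim_tKL(p_d\|p^t)=0$ for all $N\ge N_0$.

(b) Let the data be the first $N$ terms of an i.i.d.\ sequence from any distribution $p_*$.
The supremum of $KL(p_*\|\hat p)$ over all limit models is $O(1/N)$ in probability and $O(\ln\ln N/N)$ almost surely.

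(c) Suppose also that $p_*=p_{\theta^*}$ is positive.
Almost surely, the following holds for all large $N$: the set $S_t$ equals $S(\theta^*)$ for all large $t$, and $\theta^t$ converges to the maximum likelihood estimate on this set.
\end{theorem}

Part (a) says that the outer limit in Eq.\eqref{eq:old} is reached at a finite $N$, even without positivity.
For the global minimizer of such a criterion, consistent selection is classical \citep{Haughton88}, and the use of the law of the iterated logarithm goes back to \citet{HQ79}.
Part (c) obtains it for a search that changes one parameter at a time.

\subsection{Small Training Data}
Theorem \ref{thm:upper} is informative only when $N$ exceeds $|X|$.
The next bound can be small for much smaller $N$.

\begin{theorem}\label{thm:oracle}
Let the data be $N$ i.i.d.\ samples from $p_*$.
Suppose that each event $\{\Phi_y=1\}$, $\{\Phi_y=-1\}$ $(y\in Y)$ has probability at least $\pi>0$ under $p_*$.
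Put $\lambda=\ln(n\sqrt N\max_i|X_i|)$.
Then every $\eta\in\mathbb R^Y$ satisfies
$$\E h^2(p_*,\hat p)\le(1+\lambda)\left[KL(p_*\|p_\eta)+7\|\eta\|_1\Big(\frac\rmax\pi\Big)^{1/6}+\rmax+\frac{58}{\sqrt N}\right].$$
\end{theorem}

The theorem covers the two kinds of binary distributions used in the experiments of \citet{TA22}, provided their parameters are bounded.
\begin{description}
\item[Ising models:] Let the degrees, couplings, and fields be bounded by constants.
Then $\|\theta^*\|_1=O(n)$.
Conditioning on all variables except one that occurs in $\Phi_y$ shows that $\pi$ can be taken constant.
\item[Bayesian networks:] Let each node have at most $k$ parents, and let all table entries be at least $c>0$, with $k$ and $c$ constant.
Then $\|\theta^*\|_1\le n2^{k+1}\ln(1/c)$.
Order the nodes topologically and condition on those preceding the last variable of $\Phi_y$; this gives $\pi=c$.
\end{description}
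In both cases, taking $\eta=\theta^*$ yields
$$\E h^2(p_*,\hat p)=O\left(n\ln(nN)\Big(\frac{n\ln n+\ln N}N\Big)^{1/6}\right).$$
This tends to zero as $n\to\infty$ if, for example, $N\ge n^8$, although the algorithm searches all $2^n-1$ basis functions.

\section{Discussion}
Theorem \ref{thm:lower} measures the price of changing one parameter at a time.
In its proof, two blocks of variables share a rare event of probability of order $\sqrt\rho$.
The dependence is spread evenly over a constant fraction of all basis functions, so none of them is ever the best candidate.
The model therefore keeps the blocks independent and loses their mutual information.
The final cost is of order at least $\sqrt\rho\ln(1/\rho)$, whereas its infimum is at most $\rho$.
Similarly, the worst-case Hellinger risk is of order $\sqrt\rho$, whereas that of the empirical distribution is at most $|X|/N\le\rho$.

Our results have the following limits.
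The upper bound holds for all alphabets, but its sharpness is proved only for $n\ge18$ binary variables.
The constants are not optimized, and the bounds do not predict the numerical errors in the experiments of \citet{TA22}.
We do not claim that the exponent $1/6$ in Theorem \ref{thm:oracle} is optimal.
A different estimator, the exact minimizer of an $L_1$-regularized likelihood, has excess KL divergence of order $\|\eta\|_1\sqrt{\ln|X|/N}$ \citep{DPS07}.
Theorem \ref{thm:oracle} concerns the models that the greedy MDL search actually reaches.

\section{Conclusion and Extension}
We proved the following for the FSLL learning algorithm:
\begin{itemize}
\item It converges uniformly over all targets, and for $n\ge18$ binary variables its worst-case rate is exactly of order $\sqrt\rho\ln(1/\rho)$.
\item It learns every fixed distribution at the rate $1/N$ and identifies the basis functions of every positive one.
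\item It learns sparse Ising models and Bayesian networks with bounded parameters from polynomially many samples.
\end{itemize}
Two extensions remain open:
\begin{itemize}
\item Finding the best exponent in Theorem \ref{thm:oracle},
\item Deciding whether a threshold of order $1/N$ already gives the rate of Theorem \ref{thm:upper}(a).
\end{itemize}

\section*{Appendix}
Throughout the Appendix, $M=|X|$.

\subsection*{Proof of Lemma \ref{lem:limit}}
We have $p^t\in\mathcal E_{S_t}$, also when some parameters are infinite.
The functions $KL(p_d\|\cdot)$ and $kl(\bar d_y\|\cdot)$ are continuous with values in $[0,\infty]$.
Hence (a) follows from Eq.\eqref{eq:greedy} and $G_t\to0$.

Suppose that $q$ and $q'$ give the same expectation to every $\Phi_y$ with $y\in S$.
Then
\begin{equation}\label{eq:same}
\av{\ln p}q=\av{\ln p}{q'}\qquad(p\in\mathcal E_S).
\end{equation}
For finite parameters this holds because $\ln p$ is a linear combination of these $\Phi_y$ and a constant.
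It extends to the closure by continuity, with values in $[-\infty,0]$.
Taking $q=p_d$ and $q'=\hat p$ gives
$$KL(p_d\|p)=H(\hat p)-H(p_d)+KL(\hat p\|p).$$
This and its special case $p=\hat p$ prove (b).
If $q$ and $q'$ both lie in $\mathcal E_S$, Eq.\eqref{eq:same} gives $KL(q\|q')=H(q')-H(q)=-KL(q'\|q)$.
Thus $q=q'$, which proves (c).
\QED

\subsection*{Proof of Theorem \ref{thm:upper}}
We use an $L_2$ variant of the standard continuity bound for entropy.
It has no factor $\ln M$.

\begin{lemma}\label{lem:entropy}
If $\kappa\sum_{y\in Y}kl(\bar d_y\|\av{\Phi_y}p)\le s$, then $\|p-p_d\|_1\le\sqrt{2s}$.
If also $s\le2$, then $H(p)-H(p_d)\le\Psi(s)$.
\end{lemma}
\begin{proof}
Put $P=Mp$, $Q=Mp_d$, and $\delta=\sqrt{2s}$.
By Eqs.\eqref{eq:taylor} and \eqref{eq:kappa}, $\av{(P-Q)^2}u\le\delta^2$.
Hence $\|p-p_d\|_1=\av{|P-Q|}u\le\delta$.
Since $\av Pu=\av Qu=1$,
$$H(p)-H(p_d)=\av{Q\ln Q-P\ln P}u=\av{\int_P^Q\ln z\,dz}u.$$
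Where $Q\ge P$, the integral is at most $(Q-P)\frac2e\sqrt Q$, because $\ln z\le\frac2e\sqrt z$.
By the Cauchy--Schwarz inequality, these points contribute at most $2\delta/e$.

Let $D=\max(P-Q,0)$.
Where $Q<P$, the integral is
$$\int_Q^P\ln\frac1z\,dz\le\int_0^D\ln\frac1z\,dz=D\ln\frac eD.$$
The function $D\ln(e/D)$ is concave, vanishes at zero, and increases on $[0,1]$.
Also, $\av Du\le\delta/2\le1$.
By Jensen's inequality, these points contribute at most $\frac\delta2\ln\frac{2e}\delta$.
The two contributions sum to $\frac\delta2\ln(2e^{1+4/e}/\delta)\le\frac\delta2\ln(24/\delta)\le\Psi(s)$.
\end{proof}

(a) The upper limit equals $KL(p_d\|\hat p)$ for some limit model.
By Lemma \ref{lem:limit}(b), this is $H(\hat p)-H(p_d)$.
By Lemma \ref{lem:limit}(a), we may apply Lemma \ref{lem:entropy} with $s=\kappa\rho$.

(b) The bound on $t$ follows from $\sum_tG_t\le\ln M$.
Let $p=p_\theta$ be the returned distribution.
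Its support contains that of $p_d$, and
$$KL(p_d\|p)=H(p)-H(p_d)+\sum_{x:p(x)>0}(p(x)-p_d(x))\ln p(x).$$
By Eq.\eqref{eq:greedy} and Lemma \ref{lem:entropy}, $H(p)-H(p_d)\le\Psi(s)$.

To bound the last sum, put $S'=S(\theta)\cup\{0\}$.
Consider the vectors $z$ such that each $z(x)$ is zero or has the sign of $p(x)-p_d(x)$, and
$$\sum_xz(x)\Phi_y(x)=\bar\theta_y-\bar d_y\qquad(y\in S').$$
The vector $p-p_d$ is one of them; choose one with minimal support.
The columns $(\Phi_y(x))_{y\in S'}$ with $z(x)\ne0$ are linearly independent.
Otherwise we could move $z$ along a linear dependence until an entry first vanishes.
The right sides have absolute value at most $\sqrt{2\epsilon}$ by Eqs.\eqref{eq:taylor} and \eqref{eq:greedy}.
Hence $\|z\|_\infty\le c_X\sqrt{2\epsilon}$, where $c_X$ is the largest $\ell_\infty$ operator norm of the inverse of a nonsingular square submatrix of $(\Phi_y(x))$.

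The vector $z$ vanishes outside the support of $p$.
On that support, $\ln p$ is a linear combination of the $\Phi_y$ with $y\in S'$.
Therefore the sum in question equals $\sum_xz(x)\ln p(x)$.
If $z(x)<0$, then $p_d(x)>0$ and so $p_d(x)\ge1/N$.
Thus
$$\sum_xz(x)\ln p(x)\le\|z\|_\infty N\av{\ln(1/p)}{p_d}\le c_X\sqrt{2\epsilon}\,N\ln M,$$
where the last step uses $f(\theta)\le f(0)$.
Take $C_X=\sqrt2\,c_X\ln M$.
\QED

\subsection*{Proof of Theorem \ref{thm:lower}}
Here $\Phi_y(x)=(-1)^{x\cdot y}$ and
$$Nr_y=\tfrac12\ln N+|y|\ln n,\qquad N\rho=\tfrac12(M-1)\ln N+\tfrac12Mn\ln n.$$
Consequently,
\begin{equation}\label{eq:r}
\rmax\le\frac{2\rho}M\le2^{-22},\qquad r_y\ge\frac\rho{2M}\quad\text{if }|y|\ge\frac n4.
\end{equation}

\paragraph{Step 1: True distribution.}
We use the Maiorana--McFarland type construction of \citet{CCCS92}.
For a block of $k\ge9$ bits, put $m=\lfloor(k-1)/2\rfloor$, so that $m\ge\max(4,k/2-1)$.
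At least $2^{k-m-1}\ge2^m$ vectors in $\{0,1\}^{k-m}$ have weight at least $(k-m)/2\ge k/4$.
Let $\iota$ be an injection from $\{0,1\}^m$ into these vectors, and define
$$b(v,v')=(-1)^{v\cdot\iota(v')},\qquad v\in\{0,1\}^{k-m},\ v'\in\{0,1\}^m.$$
Averaging over $v$ first shows that the coefficient $\tilde b(a)=\av{b\Phi_a}u$ is $\pm2^{-m}$ if the first $k-m$ bits of $a$ lie in the image of $\iota$, and is zero otherwise.
In particular, $\av bu=0$, and $\tilde b(a)\ne0$ implies $|a|\ge k/4$.

Split the variables into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with such functions $b_1$ and $b_2$.
Put $\beta=\sqrt\rho/1200$, $\tau=1-2\beta$, and
$$p_*=\frac1M(1+\tau b_1+\tau b_2+b_1b_2).$$
This is a distribution under which $b_1=b_2$ always, and $b_1=-1$ with probability $\beta$.

Call $y$ a {\it cross index} if $y=a+c$ with nonzero $a$ and $c$ supported in the first and second block, respectively.
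The moments $\mu_y=\av{\Phi_y}{p_*}$ satisfy
$$\mu_a=\tau\tilde b_1(a),\qquad\mu_c=\tau\tilde b_2(c),\qquad\mu_y=\tilde b_1(a)\tilde b_2(c).$$
Thus $\mu_y-\mu_a\mu_c=(1-\tau^2)\tilde b_1(a)\tilde b_2(c)$.
This vanishes unless $|y|\ge n/4$, and its absolute value is at most $16\beta/\sqrt M$.
By Eq.\eqref{eq:r},
\begin{equation}\label{eq:cov}
|\mu_y-\mu_a\mu_c|\le0.02\sqrt{r_y}.
\end{equation}

\paragraph{Step 2: Typical data.}
Let $\hat\beta=p_d(b_1=-1)$, and consider the event
\begin{equation}\label{eq:event}
|\bar d_y-\mu_y|\le\sqrt{r_y}\ \text{ for all }y\in Y,\qquad|\hat\beta-\beta|\le\beta/2.
\end{equation}
By Hoeffding's inequality, the first condition fails with probability at most
$$\sum_{y\in Y}2e^{-Nr_y/2}=2N^{-1/4}\big((1+n^{-1/2})^n-1\big).$$
We have $N\rho\ge2^{17}\cdot18\ln18>2400^2$, so $N\beta\ge2\sqrt N$.
By Chebyshev's inequality, the second condition fails with probability at most $4/(N\beta)\le2N^{-1/4}$.
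The total is at most $2N^{-1/4}(1+n^{-1/2})^n$.

Since $\rho\le1/32$, we have $N\ge16Mn\ln n\ge832\cdot2^n$.
The total is therefore at most $2\cdot832^{-1/4}\,2^{-n/4}(1+n^{-1/2})^n$.
This expression is less than $0.75$ at $n=18$.
It decreases for $n\ge18$, because its logarithmic derivative is at most $0.6n^{-1/2}-\frac14\ln2<0$.
The total is also at most $2N^{-1/4}e^{\sqrt{\log_2N}}$, which tends to zero.

From now on we assume Eq.\eqref{eq:event}.
With Eqs.\eqref{eq:r} and \eqref{eq:cov} and $r_a,r_c\le r_y$, it gives, for every cross index,
\begin{equation}\label{eq:moments}
|\bar d_a|,|\bar d_c|\le0.063,\qquad|\bar d_y|\le0.005,\qquad|\bar d_y-\bar d_a\bar d_c|\le1.15\sqrt{r_y}.
\end{equation}
The last constant bounds $1+0.02+2\cdot0.063$.

\paragraph{Step 3: No cross index is ever appended.}
Suppose that $y=a+c$ is the first cross index to be appended, at time $t$.
The quantities $\bar\theta$ and $\gamma$ below refer to $\theta^t$.
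The blocks are independent under $p^t$, so $\bar\theta_y=\bar\theta_a\bar\theta_c$.
Since $\gamma_y=G_t+r_y$, Eq.\eqref{eq:greedy} gives
\begin{equation}\label{eq:winner}
\gamma_y\ge\max(\gamma_a,\gamma_c,r_y)>0.
\end{equation}
The argument treats both blocks alike, so assume $w=|\bar\theta_a|\ge|\bar\theta_c|$.

We first show that $w<0.9$.
Up to time $t$, the cost is the sum of the empirical mutual information of the blocks and one cost for each block.
A step changes only one block cost, so neither block cost increases.
Let $q$ be the marginal of $p_d$ on the first block, and let $a'$ range over the nonzero indices of that block.
The data processing inequality, this monotonicity, and Jensen's inequality give
$$\gamma_a\le KL(q\|u)\le\ln\Big(1+\sum_{a'}\bar d_{a'}^2\Big).$$
Parseval's identity gives $\sum_{a'}\mu_{a'}^2\le1$.
Since the other block has at least nine bits, $\sum_{a'}r_{a'}\le2^{-9}\rho\le2^{-14}$.
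Hence $\gamma_a\le\ln(1+(1+2^{-7})^2)<0.71$.

Let $\varphi(v)=-\frac12\ln(1-v^2)$.
The identity
\begin{equation}\label{eq:identity}
kl(d\|v)=kl(d\|0)+\varphi(v)-d\tanh^{-1}v
\end{equation}
gives $\gamma_a\ge\varphi(w)-0.063\tanh^{-1}w$.
The right side increases for $w\ge0.063$ and exceeds $0.73$ at $w=0.9$.
Thus $w<0.9$.

\begin{description}
\item[Case $w\ge1/3$:]
Since $|\bar\theta_y|\le w^2$, Eqs.\eqref{eq:moments} and \eqref{eq:identity} give
$\gamma_y\le0.005^2+\varphi(w^2)+0.005\tanh^{-1}w$.
On $[0,0.9]$, concavity of the logarithm and convexity of $\tanh^{-1}$ give
$$\varphi(w)-\varphi(w^2)=\tfrac12\ln(1+w^2)\ge0.366w^2,\qquad\tanh^{-1}w\le1.64w.$$
Therefore $\gamma_a-\gamma_y\ge w(0.366w-0.112)-0.005^2>0$, contrary to Eq.\eqref{eq:winner}.

\item[Case $w<1/3$:]
Put $z=\sqrt{2\gamma_y}$.
By Eqs.\eqref{eq:taylor} and \eqref{eq:winner}, both $|\bar\theta_a-\bar d_a|$ and $|\bar\theta_c-\bar d_c|$ are at most $z$.
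By Eq.\eqref{eq:moments},
$$|\bar\theta_y-\bar d_y|\le(w+0.063)z+1.15\sqrt{r_y}.$$
If $z\le0.02$, then $w\le0.083$ and $\sqrt{r_y}\le z/\sqrt2$, so the right side is at most $0.96z$.
If $z>0.02$, then $1.15\sqrt{r_y}\le0.03z$ by Eq.\eqref{eq:r}, and the same bound holds.
Since $|\bar\theta_y|,|\bar d_y|\le1/9$, Eq.\eqref{eq:taylor} gives
$\gamma_y\le\frac{81}{80}\cdot0.96^2\,\gamma_y<\gamma_y$, which is impossible.
\end{description}

\paragraph{Step 4: Error.}
By Step 3, $b_1$ and $b_2$ are independent under every $p^t$.
Let $q$ be $p_*$ or $p_d$, and let $\alpha=q(b_1=-1)\in[\beta/2,3\beta/2]$.
By data processing, $KL(q\|p^t)$ is at least the mutual information of $b_1$ and $b_2$ under $q$.
Since $b_1=b_2$ under $q$, this is the entropy of $b_1$.
Hence
$$KL(q\|p^t)\ge\alpha\ln\frac1\alpha\ge\frac\beta2\ln\frac2\beta.$$
Finally, put $s_j=p^t(b_j=-1)$.
Two applications of the Cauchy--Schwarz inequality give
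$$\sum_x\sqrt{p_*(x)p^t(x)}\le\sqrt{(1-\beta)(1-s_1)(1-s_2)}+\sqrt{\beta s_1s_2}\le\sqrt{1-\beta}.$$
Thus $h^2(p_*,p^t)\ge2-2\sqrt{1-\beta}\ge\beta$.
\QED

\subsection*{Proof of Corollary \ref{cor:sharp}}
The first assertion follows from Theorem \ref{thm:upper}(a) with $\kappa=1$ and Theorem \ref{thm:lower}.
The latter also gives $\E h^2(p_*,\hat p)\ge\sqrt\rho/4800$ for its $p_*$.
For every $p_*$, Lemmas \ref{lem:limit}(a) and \ref{lem:entropy} give
$$\E h^2(p_*,\hat p)\le\E\|p_*-p_d\|_1+\E\|p_d-\hat p\|_1\le\sqrt{M/N}+\sqrt{2\rho}\le3\sqrt\rho.$$
\QED

\subsection*{Proof of Theorem \ref{thm:fixed}}
For a distribution $q$, let $\Delta_q$ be the smallest $\ell_1$ distance from $q$ to a set $\mathcal E_S$ that does not contain $q$, with $\Delta_q=\infty$ if there is no such set.
These sets are closed and finite in number, so $\Delta_q>0$.
Every limit model satisfies $\|\hat p-p_d\|_1\le\sqrt{2\kappa\rho}$ by Lemma \ref{lem:entropy}.
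Hence, if $\|p_d-q\|_1+\sqrt{2\kappa\rho}<\Delta_q$, Lemma \ref{lem:limit} gives
\begin{equation}\label{eq:contain}
q\in\mathcal E_S,\qquad KL(p_d\|\hat p)+KL(\hat p\|q)=KL(p_d\|q).
\end{equation}

(a) Take $q=p_d$.
Since $\rho\to0$, every limit model has $KL(p_d\|\hat p)=0$ for large $N$.

(b) Take $q=p_*$.
Almost surely, Eq.\eqref{eq:contain} holds for all limit models when $N$ is large.
We have
$$KL(p_d\|p_*)\le\sum_{x:p_*(x)>0}\frac{(p_d(x)-p_*(x))^2}{p_*(x)}.$$
The right side has mean at most $M/N$, and it is $O(\ln\ln N/N)$ almost surely by the law of the iterated logarithm.
By Eq.\eqref{eq:contain}, $\hat p$ vanishes wherever $p_*$ does, and Pinsker's inequality gives $\|\hat p-p_*\|_1^2\le2KL(p_d\|p_*)$.
In particular, $\hat p\ge p_*/2$ for large $N$.
If $p_{\min}$ is the smallest positive value of $p_*$, then
$$KL(p_*\|\hat p)\le\sum_{x:p_*(x)>0}\frac{(p_*(x)-\hat p(x))^2}{\hat p(x)}\le\frac4{p_{\min}}KL(p_d\|p_*).$$

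(c) The parameter of a positive distribution $p$ is a linear function of $\ln p$.
Hence $p_*\in\mathcal E_S$ implies $S(\theta^*)\subseteq S$.
By the proof of (b), $\hat p=p_{\hat\theta}$ with $\|\hat\theta-\theta^*\|_2^2=O(\ln\ln N/N)$, uniformly over limit models.
Also, $\theta^t\to\hat\theta$ along the subsequence that defines the limit model.

Suppose that $y\in S\setminus S(\theta^*)$, and let $e_y$ be the unit vector of this coordinate.
Removing $\theta_y$ is a candidate along the subsequence, so
$$r_y\le f(\theta^t-\theta^t_ye_y)-f(\theta^t)+G_t.$$
The derivative of $f$ in $\theta_y$ vanishes at $\hat\theta$, and the second derivative is everywhere at most one.
Passing to the limit gives
$$\frac{\ln N}{2N}\le r_y\le\frac{\hat\theta_y^2}2=O\Big(\frac{\ln\ln N}N\Big),$$
which is false for large $N$.
Thus every limit model has $S=S(\theta^*)$.
By Lemma \ref{lem:limit}(b), $\hat p$ is the unique minimizer of $KL(p_d\|\cdot)$ on $\mathcal E_{S(\theta^*)}$.
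The limit model is therefore unique, and the whole sequence converges.
\QED

\subsection*{Proof of Theorem \ref{thm:oracle}}
We first bound the cost that the search reaches.
The potential in the next proof is adapted from the analysis of AdaBoost by \citet{MRS13}; a related argument for matching pursuit is due to \citet{DT96}.
Here it must also accommodate the penalty, the removals, and the different line search.

\begin{lemma}\label{lem:cost}
Let $\sigma>0$, and suppose that $\sigma_y=(1-\bar d_y^2)^{1/2}\ge\sigma$ for all $y\in Y$.
Then every $\eta\in\mathbb R^Y$, with $B=\|\eta\|_1$, satisfies
$$\lim_tcost(\theta^t)\le f(\eta)+6B(\rmax/\sigma^2)^{1/6}+\rmax.$$
\end{lemma}
\begin{proof}
We need two estimates for a single coordinate.
Put $g=|\bar\theta_y-\bar d_y|$ and $\alpha=|\tanh^{-1}\bar\theta_y-\tanh^{-1}\bar d_y|$.
If $\gamma_y\le z^2/2$ with $z\ge0$, then
\begin{equation}\label{eq:onedim}
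g\le\sigma_yz(1+2z/\sigma),\qquad\sigma_y\alpha\le z+z^2/\sigma.
\end{equation}
For the first, note that
$$\gamma_y=\int_{\bar d_y}^{\bar\theta_y}\frac{v-\bar d_y}{1-v^2}\,dv\ge\frac{g^2}{2(\sigma_y^2+2g)},$$
so $g\le\sigma_yz+2z^2$.
For the second, the function $s\mapsto kl(\bar d_y\|\tanh s)$ has second derivative $\cosh^{-2}s\ge\sigma_y^2e^{-2|s-s_0|}$, where $s_0=\tanh^{-1}\bar d_y$.
Integrating twice and using $e^{-v}-1+v\ge v^2/(2+v)$ for $v\ge0$, we get
$$\gamma_y\ge\frac{\sigma_y^2}4(e^{-2\alpha}-1+2\alpha)\ge\frac{\sigma_y^2\alpha^2}{2(1+\alpha)},$$
so $\sigma_y\alpha\le z+z^2/\sigma_y$.

Now define
$$R_t=f(\theta^t)-f(\eta),\qquad A_t=\sum_y\sigma_y|\theta^t_y|+\sqrt2B+\frac{6R_t}\sigma,\qquad z_t=\sqrt{2\max(G_t,\rmax)}.$$
By Eq.\eqref{eq:greedy}, $\gamma_y\le z_t^2/2$ on $S_t$, and $\gamma_y\le z_t^2$ for all $y$.
Convexity of $f$ and Eqs.\eqref{eq:taylor} and \eqref{eq:onedim} show that, when $R_t>0$,
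\begin{equation}\label{eq:edge}
R_t\le\sum_y(\theta^t_y-\eta_y)(\bar\theta^t_y-\bar d_y)\le z_t(1+2z_t/\sigma)A_t.
\end{equation}
Put $K=54B^3/\sigma$ and $\omega=(4K^2\rmax)^{1/6}\le5B(\rmax/\sigma^2)^{1/6}$.
Let $T$ be the first time with $R_T\le\omega$.
If $T=0$, the lemma holds, so assume $T>0$.
Since $p_\eta\le e^{2B}u$, we have $R_0\le2B$; in particular $B>0$.
We claim that, for $t<T$,
\begin{equation}\label{eq:potential}
R_t^2A_t\le K,\qquad G_t\ge\rmax(R_t/\omega)^6>\rmax.
\end{equation}

The first inequality implies the second.
Indeed, $R_t/A_t\le\sigma/6$, so Eq.\eqref{eq:edge} forces $z_t\ge\frac34R_t/A_t\ge\frac34R_t^3/K$.
Thus $\max(G_t,\rmax)\ge R_t^6/(4K^2)=\rmax(R_t/\omega)^6>\rmax$.

The first inequality holds at $t=0$ because $4B^2(\sqrt2B+12B/\sigma)\le K$.
Assume Eq.\eqref{eq:potential} at time $t$, with $t+1<T$.
If the step sets some $\theta_y$ to zero, then $f$ falls by $G_t-r_y>0$, so both $R_t$ and $A_t$ decrease.
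Otherwise it is a fitting step that lowers $f$ by some $\gamma\ge G_t$.
Put $z=\sqrt{2\gamma}\ge z_t$.
By Eqs.\eqref{eq:onedim} and \eqref{eq:edge},
$$A_{t+1}-A_t\le z+\frac{z^2}\sigma-\frac{3z^2}\sigma\le\frac z{1+2z/\sigma}\le\frac{2\gamma}{R_t}A_t.$$
With $s=\gamma/R_t\in(0,1)$, the quantity $R_t^2A_t$ is multiplied by at most $(1-s)^2(1+2s)\le1$.
This proves Eq.\eqref{eq:potential}.

It follows that $T$ is finite and that $R_t$ decreases up to time $T$.
An appending step at a time $t\le T-2$ has $R_t-R_{t+1}\ge G_t$, so it adds a penalty of at most
$$\rmax\le(R_t-R_{t+1})(\omega/R_t)^6\le\int_{R_{t+1}}^{R_t}(\omega/R)^6\,dR.$$
These intervals do not overlap and lie in $(\omega,\infty)$, so their total contribution is at most $\omega/5$.
The last step adds at most $\rmax$.
Hence $cost(\theta^T)\le f(\eta)+\frac65\omega+\rmax$, and the cost never increases afterwards.
\end{proof}

\paragraph{Step 1: Expected cost.}
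Put $B=\|\eta\|_1$ and $\xi=(\rmax/\pi)^{1/6}$.
We show that
\begin{equation}\label{eq:meancost}
\E\big[\lim_tcost(\theta^t)-f(\eta)\big]\le7B\xi+\rmax.
\end{equation}
The quantity in brackets never exceeds $f(0)-f(\eta)\le2B$, which settles the case $\xi\ge1/3$.
Otherwise, $N\pi>729N\rmax\ge729\ln(M\sqrt N)$.
By the multiplicative Chernoff bound, all events $\{\Phi_y=\pm1\}$ $(y\in Y)$ have empirical probability at least $\pi/2$, except with probability $2Me^{-N\pi/8}\le1/(2N)$.
When they do, Lemma \ref{lem:cost} applies with $\sigma^2=\pi$.
The exceptional event contributes at most $B/N\le B\xi$.
This proves Eq.\eqref{eq:meancost}.

Let $L(p)=\av{\ln(p_*/p)}{p_d}$ and $D=\E[L(\hat p)+r(S)]$.
Since $\E L(p_\eta)=KL(p_*\|p_\eta)$, Lemma \ref{lem:limit}(a) and Eq.\eqref{eq:meancost} give
\begin{equation}\label{eq:D}
D\le KL(p_*\|p_\eta)+7B\xi+\rmax.
\end{equation}

\paragraph{Step 2: From cost to risk.}
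We follow the coding argument of \citet{BC91}, using some slack in the FSLL penalty.
Let $\mathcal M$ be the set of all limit models of all datasets of size $N$.
Each $\bar d_y$ has at most $N+1$ possible values.
By Lemma \ref{lem:limit}(c), at most $(N+1)^{|S|}$ members of $\mathcal M$ have a given $S$.
Put $w(S)=\sum_{y\in S}|y|$ and $\ell(S)=r(S)-w(S)/N$.
Since
$$\sum_{y\in Y}e^{|y|-Nr_y}=\frac{(1+e/n)^n-1}{\sqrt N}\le\frac{e^e-1}{\sqrt N},$$
we obtain
$$\sum_{(S,p)\in\mathcal M}e^{-N\ell(S)}\le\prod_{y\in Y}\big(1+(N+1)e^{|y|-Nr_y}\big)\le e^{29\sqrt N}.$$

For a fixed $p$, independence of the samples gives $\E e^{-NL(p)}\le1$ and $\E e^{-NL(p)/2}=(1-h^2(p_*,p)/2)^N$.
Hence $\E e^{NW(p)}\le1$ for both $W(p)=-L(p)$ and $W(p)=(h^2(p_*,p)-L(p))/2$.
For either choice, Jensen's inequality gives
$$\E[W(\hat p)-\ell(S)]\le\frac1N\ln\E\sum_{(S',p)\in\mathcal M}e^{NW(p)-N\ell(S')}\le\frac{29}{\sqrt N}.$$
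The first choice yields $\E w(S)/N\le D+29/\sqrt N$.
Since $Nr_y\le\lambda|y|$, it follows that $\E r(S)\le\lambda(D+29/\sqrt N)$.
The second choice and $\ell(S)\le r(S)$ yield
$$\E h^2(p_*,\hat p)\le D+\E r(S)+\frac{58}{\sqrt N}\le(1+\lambda)\Big(D+\frac{58}{\sqrt N}\Big).$$
Substituting Eq.\eqref{eq:D} completes the proof.
\QED

\end{document}
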